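\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition of $N$-point Homogeneity}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ED}{\mathrm{ED}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}

\begin{document}

\begin{center}
{\Large\sc Testing Full Homogeneity: The Exact Number of\\[2pt]
Measurements for Sparse Functional Data\\[5pt]
with Block-Independent Scores}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf ABSTRACT}\end{center}
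\noindent
If each curve is measured only $N$ times, equality of the laws of two random functions cannot be tested without some structure. We find how large $N$ must be when each process is a non-redundant series, finite or infinite, whose scores form independent blocks of size at most $q$. The loading functions, blocks and score distributions are unknown and may differ between the processes. Under moment conditions, mean-square H\"older continuity and a random design, a consistent test of full homogeneity exists if and only if $N\ge\max\{4,q+2\}$. In particular, four measurements per curve suffice for infinitely many independent components, and three do not. The design densities and the distributions of the centred, sub-exponential measurement errors may be unknown and different in the two samples. For bounded blocks with polynomial decay and conditioning, we prove that the cumulant functions of every order are H\"older-stable under restriction to $N$ points. On this class the test attains the minimax separation rate $\log\log\nu/\log\nu$ in energy distance, where $\nu$ is the smaller sample size, and no larger fixed $N$ improves this rate. In Gaussian maximum mean discrepancy the test attains a polynomial rate on the same class.

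\medskip
\noindent KEY WORDS:\quad Sparse functional data; Two sample test; Independent subspaces; Cumulants; Measurement errors; Minimax rate.

\section{Introduction}

A longitudinal study usually records each subject a few times, at irregular moments and with noise. By pooling subjects one can estimate the mean and covariance functions of the underlying curves \citep{yao}, and one can compare the mean functions of two groups \citep{wang,zhang}. Deciding whether two groups of curves have the same distribution is harder. For random functions $X$ and $Y$ on $[0,1]$, this is the problem of testing full homogeneity,
\begin{equation}\label{eq:hyp}
H_0:\ X=^dY\qquad\text{versus}\qquad H_A:\ X\ne^dY,
\end{equation}
where $X=^dY$ means that all finite-dimensional distributions agree. Two common measures of departure from $H_0$ are the energy distance \citep{lyons} and the Gaussian maximum mean discrepancy \citep{wynne},
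\begin{align*}
\ED(X,Y)&=2E\|X-Y\|_{L^2}-E\|X-X'\|_{L^2}-E\|Y-Y'\|_{L^2},\\
\MMD^2(X,Y)&=Ee^{-\|X-X'\|_{L^2}^2}+Ee^{-\|Y-Y'\|_{L^2}^2}-2Ee^{-\|X-Y\|_{L^2}^2}.
\end{align*}
Here $X,X',Y,Y'$ are independent, $X'=^dX$ and $Y'=^dY$.

Tests that first reconstruct each curve \citep{hall,wynne} rely on dense measurements. \citet{pomann} compare estimated principal component scores. \citet{zhu}, whose paper is our starting point, observe that neither curves nor scores can be recovered from sparse data, even when the process has finite rank. They conclude that \eqref{eq:hyp} is out of reach, and they construct a consistent test of the weaker hypothesis that $X(t)=^dY(t)$ for almost every $t$. With noisy data, their consistency result requires a common error distribution in the two samples. Their hypothesis is the first level of the following hierarchy.

\begin{definition}
The processes $X$ and $Y$ are $N$-point homogeneous if
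$(X(t_1),\dots,X(t_N))=^d(Y(t_1),\dots,Y(t_N))$ for all $t_1,\dots,t_N\in[0,1]$.
\end{definition}

With $N$ measurements per curve, no test can separate two $N$-point homogeneous processes. For unrestricted processes the hierarchy does not stop at any level: even Brownian motion shares its $N$-point distributions with other processes \citep{follmer}. However, the non-Gaussian models used in functional data analysis are seldom unrestricted. A standard assumption is that the scores of a series expansion are independent \citep{muller,delaigle}. Independent subspace analysis weakens this to independence between groups of scores \citep{cardoso}; see \citet{virta} for a functional version. We therefore consider
\begin{equation}\label{eq:model}
X(t)=\mu(t)+\sum_{b\ge1}X_b(t),\qquad X_b(t)=\xi_b^T\phi_b(t),
\end{equation}
where the $\xi_b$ are independent random vectors of dimension at most $q$, with arbitrary dependence inside each vector. The process $Y$ has its own expansion of this form. The loading functions $\phi_b$ are unknown. They must be linearly independent in the $\ell^2$ sense, but need not be orthogonal.

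We show that in this model the hierarchy stops, and that it stops exactly at
\[
N_q=\max\{4,\,q+2\}.
\]
Under the moment, continuity and sampling conditions of Section \ref{sec:main}, the results are as follows.
\begin{enumerate}
\item $N_q$-point homogeneity implies full homogeneity, whereas $(N_q-1)$-point homogeneity does not (Theorem \ref{thm:id}). No eigenvalue gap, non-Gaussianity or genericity is assumed.
\item One explicit test is consistent for \eqref{eq:hyp} whenever $N\ge N_q$, and no test is consistent when $N<N_q$ (Theorems \ref{thm:power} and \ref{thm:lower}). The test does not use $q$, and it estimates neither scores nor loadings. The errors may be heteroscedastic, with unknown laws that differ between the samples.
\item For bounded blocks with polynomial decay and conditioning, the identification is stable (Theorem \ref{thm:stab}). With $\nu$ the smaller sample size, the minimax separation rate in $\ED$ is then $\log\log\nu/\log\nu$ for every fixed $N\ge N_q$. The separation rate of the test in $\MMD$ is a negative power of $\nu$.
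\end{enumerate}
Thus the number of visits needed depends on the size of the largest dependent block, and not on the dimension of the process.

Several of our tools are classical. That cumulant matrices respect a decomposition into independent parts is the basis of algebraic independent component analysis \citep{jade,comon}; the block case is studied by \citet{garrote}. That literature observes the whole vector and seeks the mixing matrix. Here only $N$ coordinates are observed together, and the loadings need not be identifiable. The removal of unknown errors through repeated measurements and cross-cumulants goes back to \citet{kotlarski} and is developed by \citet{szekely} and \citet{bonhomme}. \citet{lee} use replicates to test homogeneity of scalar variables. \citet{botosaru} identify moments of finitely many random coefficients from short panels, where the loadings are observed regressors. Our passage from moments to rates uses polynomial approximation and moment matching as in \citet{lepski} and \citet{cai}, and the rate $\log\log\nu/\log\nu$ is known for scalar Gaussian mixtures in Wasserstein distance \citep{wu}.

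The main new ingredient is Lemma \ref{lem:two}. Two of the $N$ time points are used to isolate one block of $X$ and one block of $Y$. These two blocks can span $2q$ dimensions, so direct interpolation would require $N=2q+2$. The lemma uses the symmetry of cumulants to show that $q$ further points are enough. Its constant is only exponential in the order of the cumulant, which is what the rate results require.

Section \ref{sec:main} gives the test and the theorems. Section \ref{sec:ex} constructs the examples that show sharpness, and Section \ref{sec:con} concludes. The remaining proofs are in Section \ref{sec:tec}.

\section{Testing Full Homogeneity}\label{sec:main}

Let $X_1,\dots,X_n$ and $Y_{n+1},\dots,Y_{n+m}$ be copies of the measurable processes $X$ and $Y$. For $j=1,\dots,N$ we observe $T_{ij}$ and
\[
Z_{ij}=\begin{cases}X_i(T_{ij})+e_{ij},&1\le i\le n,\\ Y_i(T_{ij})+e_{ij},&n<i\le n+m.\end{cases}
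\]
The subscript $i$ refers to subjects, and the subscripts $b,c$ are reserved for the blocks in \eqref{eq:model}. The number $N$ is fixed, and $\nu=\min\{n,m\}\ge16$. We write $\|\cdot\|$ for the supremum norm and the corresponding operator norm.

\begin{assumption}\label{ass:1}
There are constants $M\ge1$ and $\gamma\in(0,1]$ for which the following hold.
\begin{itemize}
\item[A.1] Subjects are independent, and identically distributed within each sample. For each subject the pairs $(T_{ij},e_{ij})$, $j\le N$, are i.i.d.\ and independent of the curve. The density of $T_{ij}$ on $[0,1]$ is at least $1/M$.
\item[A.2] $E(e_{ij}\mid T_{ij})=0$ and $E(|e_{ij}|^p\mid T_{ij})\le(Mp)^p$ for all integers $p\ge1$.
\item[A.3] $E|X(t)|^p\le(Mp)^p$ and $E|X(s)-X(t)|^2\le M^2|s-t|^{2\gamma}$ for all $s,t$ and integers $p\ge1$. The same holds for $Y$.
\end{itemize}
\end{assumption}

The law of $(T_{ij},e_{ij})$ is unknown and may differ between the samples. Define
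\[
\kappa^X_r(t_1,\dots,t_r)=\cum\{X(t_1),\dots,X(t_r)\},\qquad \Delta_r=\kappa_r^X-\kappa_r^Y .
\]
Let $\delta_{r,N}$ be the supremum of $|\Delta_r|$ over the points of $[0,1]^r$ with at most $N$ distinct coordinates. The \emph{cumulant discrepancy} is
\[
\CD_N=\sup_{r\ge1}r^{-3r}\delta_{r,N}.
\]
Under A.3, the finite-dimensional distributions have moment generating functions near zero, so they are determined by their cumulants. Hence $\CD_N=0$ if and only if $X$ and $Y$ are $N$-point homogeneous.

To estimate $\CD_N$ when $N\ge2$, divide $[0,1]^N$ into cubes $A$ of side $h=1/\lceil\nu^{1/(8N)}\rceil$. Let $\mathcal J_1=\{1,\dots,N\}$. For $r\ge2$, let $\mathcal J_r$ consist of the vectors $\mathbf j\in\{1,\dots,N\}^r$ whose entries are not all equal. Excluding the constant vectors is what removes the measurement errors. Let $\widehat\kappa^X_{A,\mathbf j}$ be the joint cumulant of $(Z_{ij_1},\dots,Z_{ij_r})$ under the empirical distribution of the subjects $i\le n$ with $(T_{i1},\dots,T_{iN})\in A$. Set it to zero if there is no such subject, and define $\widehat\kappa^Y_{A,\mathbf j}$ likewise. The statistic is
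\[
\widehat\CD_N=\max_{r\le1+\log\nu}\ r^{-3r}\max_{A,\ \mathbf j\in\mathcal J_r}\big|\widehat\kappa^X_{A,\mathbf j}-\widehat\kappa^Y_{A,\mathbf j}\big|,
\]
and the test is
\begin{equation}\label{eq:test}
\text{reject }H_0\text{ if }\ \widehat\CD_N>\nu^{-\gamma/(9N)}.
\end{equation}

\subsection{Identification Theory}

\begin{assumption}\label{ass:2}
Each of $X$ and $Y$ has its own expansion \eqref{eq:model}, finite or convergent in mean square at every $t$, with the following properties.
\begin{itemize}
\item[B.1] The $\xi_b$ are independent, with mean zero, identity covariance and dimension at most $q$. The $\phi_b$ are continuous.
\item[B.2] If $\sum_b|v_b|^2<\infty$ and $\sum_bv_b^T\phi_b(t)=0$ for all $t$, then every $v_b$ is zero.
\item[B.3] $\sup_bE\{(1+|\xi_b|^2)\|X_b\|^p\}<\infty$ for every $p\ge1$.
\end{itemize}
\end{assumption}

We write $V_b$ for the span of the coordinate functions of $\phi_b$, and $U_c$ for the corresponding spaces of $Y$.

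\begin{remark}
Condition B.2 says that the expansion is non-redundant. Every Karhunen--Lo\`eve expansion satisfies it. Given A.3, condition B.3 holds if the standardized scores have moments of each order bounded uniformly in $b$, or if the $X_b$ are uniformly bounded. Subject to A.3, the model contains all Gaussian processes and all processes of rank at most $q$. It also contains infinite expansions whose first $q$ scores are arbitrarily dependent and whose remaining scores are independent, provided B.2 and B.3 hold.
\end{remark}

\begin{theorem}\label{thm:id}
Let $q\ge1$ and $N_q=\max\{4,q+2\}$.
\begin{itemize}
\item[(i)] Under A.3 and Assumption \ref{ass:2}, if $X$ and $Y$ are $N_q$-point homogeneous, then $X=^dY$.
\item[(ii)] There are bounded processes $X\ne^dY$ of finite rank, with infinitely differentiable paths, that are $(N_q-1)$-point homogeneous. They satisfy A.3, Assumption \ref{ass:2} and Assumption \ref{ass:3} below, for any admissible values of the constants.
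\end{itemize}
\end{theorem}

Four points also suffice when the independent components form a continuum. Let $L$ be a centred, independently scattered random measure on a $\sigma$-finite measure space with measure $\varrho$. Suppose the $r$th cumulant of $L(B)$ is $\int_Bc_r\,d\varrho$, where $c_2=1$ and each $c_r$ is bounded. Call
\begin{equation}\label{eq:levy}
X(t)=\mu(t)+\int a(t,x)\,L(dx)
\end{equation}
a \emph{non-redundant linear process} if $a$ is bounded and the functions $a(t,\cdot)$ span a dense subspace of $L^2(\varrho)$. Examples are L\'evy processes with exponential moments, and the Ornstein--Uhlenbeck processes that they drive from a fixed starting value.

\begin{proposition}\label{prop:levy}
Two non-redundant linear processes that satisfy A.3 and are $4$-point homogeneous have the same law.
\end{proposition}

\subsection{Stability and Convergence Theory}

Rates require a quantitative version of Assumption \ref{ass:2}.

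\begin{assumption}\label{ass:3}
For constants $\beta_1>1$ and $0\le\beta_2<3\beta_1-2$, the expansion of $X$ satisfies the following conditions, and so does that of $Y$.
\begin{itemize}
\item[C.1] $\|\mu\|\le M$, and $\|X_b\|\le Mb^{-\beta_1}$ almost surely.
\item[C.2] $\|v\|\le Mb^{\beta_2}\|v+w\|$ for all $v\in V_b$ and all $w$ in the linear span of the $V_{b'}$, $b'\ne b$.
\end{itemize}
\end{assumption}

If the $V_b$ are spanned by disjoint groups of a uniformly bounded orthonormal system, then C.2 holds with $\beta_2=0$ and a suitable $M$. Condition C.1 is only an upper bound, so eigenvalues may be tied or arbitrarily small. It does exclude Gaussian blocks. From now on, $C$ denotes a constant that depends only on $N$, $q$ and the constants in the assumptions in force. Its value may change between occurrences.

\begin{theorem}\label{thm:stab}
Let $N\ge N_q$. Under Assumptions \ref{ass:2} and \ref{ass:3} there is $\theta\in(0,1)$, depending only on $q,M,\beta_1,\beta_2$, such that
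\begin{equation}\label{eq:stab}
\|\Delta_r\|\le(Cr)^r\,\delta_{r,N}^{\theta}\qquad\text{for all }r\ge1 .
\end{equation}
Moreover, if $\CD_N\le\epsilon$ and $0<\epsilon\le e^{-e}$, then
\begin{equation}\label{eq:mod}
\ED(X,Y)\le C\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)},\qquad \MMD^2(X,Y)\le C\epsilon^{\theta/12}.
\end{equation}
\end{theorem}

Note that the exponent $\theta$ does not depend on $r$. The next result uses no block structure.

\begin{theorem}\label{thm:conv}
Let $N\ge2$. Under Assumption \ref{ass:1},
\[
P\big\{|\widehat\CD_N-\CD_N|>C\nu^{-\gamma/(8N)}\big\}\le C\nu^{-3/8}.
\]
\end{theorem}

\subsection{Validity of the Test and Power Analysis}

Put $\rho_\nu=\log\log\nu/\log\nu$.

\begin{theorem}\label{thm:power}
Under Assumption \ref{ass:1} with $N\ge2$, the test \eqref{eq:test} has the following properties.
\begin{itemize}
\item[(i)] Under $H_0$ it rejects with probability at most $C\nu^{-3/8}$.
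\item[(ii)] If $N\ge N_q$, its power tends to one against every fixed alternative that satisfies Assumption \ref{ass:2}. If $N\ge4$, the same holds for every fixed alternative formed by two non-redundant linear processes.
\item[(iii)] If $N\ge N_q$ and Assumptions \ref{ass:2} and \ref{ass:3} hold, its power is at least $1-C\nu^{-3/8}$ whenever
\[
\ED(X,Y)\ge C\rho_\nu\qquad\text{or}\qquad\MMD^2(X,Y)\ge C\nu^{-\gamma\theta/(108N)}.
\]
\end{itemize}
\end{theorem}

For $\rho>0$, let $\mathcal R_N(\rho)$ be the infimum, over all tests, of the largest type I error plus the largest type II error against $\ED(X,Y)\ge\rho$. Both suprema are over the models satisfying Assumptions \ref{ass:1}--\ref{ass:3} with given constants.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] If $N<N_q$, there is $\rho>0$ such that $\mathcal R_N(\rho)=1$ for all $n$ and $m$. This is witnessed by one fixed null and one fixed alternative, even without measurement errors.
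\item[(ii)] For every fixed $N$, $\mathcal R_N(\rho_\nu/25)\to1$ as $\nu\to\infty$. This holds even if the design is known to be uniform and the errors are known to be standard normal.
\end{itemize}
\end{theorem}

Together, Theorems \ref{thm:power} and \ref{thm:lower} give the minimax separation rate in $\ED$ on this class for every fixed $N$. It is of order one for $N<N_q$, and of order $\rho_\nu$ for $N\ge N_q$.

If the two samples are measured in the same way, permutations give a finite-sample level and remove the need to know $\gamma$. Fix $\alpha\in(0,1)$ and an integer $S\ge1/\alpha$. Recompute the statistic after each of $S-1$ independent uniform permutations of the subjects. Let $S\widehat p-1$ be the number of recomputed values that are at least $\widehat\CD_N$.

\begin{corollary}\label{cor:perm}
Suppose Assumption \ref{ass:1} holds, $N\ge2$, and $(T_{ij},e_{ij})$ has the same law in both samples. The test that rejects when $\widehat p\le\alpha$ has level $\alpha$. It also satisfies Theorem \ref{thm:power}(ii) and (iii), with $C$ depending in addition on $S$.
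\end{corollary}

\section{Examples Showing Sharpness}\label{sec:ex}

The first two examples prove Theorem \ref{thm:id}(ii). In both, the functions $\psi$ are smooth nonnegative bumps with maximum one and disjoint supports. The constant $a_0>0$ is small enough for A.3 and C.1 to hold. One measurement reveals the coefficient of at most one bump.

\begin{example}[Three points do not suffice for $q=1$]\label{ex:1}
We use the two half-fractions of the $2^4$ factorial design. For $v\in\{\pm1\}^4$ with $v_1=1$, let $\phi_v=a_0\sum_{i=1}^4v_i\psi_i$. With independent uniform signs $\xi_v$, set
\[
X=\sum_{v:\ v_1v_2v_3v_4=1}\xi_v\phi_v,\qquad Y=\sum_{v:\ v_1v_2v_3v_4=-1}\xi_v\phi_v .
\]
Each sum involves four mutually orthogonal sign vectors. Within either family, $\|\sum_vx_v\phi_v\|\ge a_0\max_v|x_v|$, so B.2 and C.2 hold.

Delete any one coordinate. Each family then lists every element of $\{\pm1\}^3$ exactly once up to sign. Since the $\xi_v$ are i.i.d.\ and symmetric, $X$ and $Y$ are $3$-point homogeneous. At the four peaks, however, $\kappa_4^X=-8a_0^4$ and $\kappa_4^Y=8a_0^4$.
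\end{example}

The same construction with any even number $d>4$ of bumps gives $(d-1)$-point homogeneous processes with independent scalar scores and different $d$th cumulants. Their expansions are redundant. Hence no finite $N$ would suffice if B.2 were dropped.

\begin{example}[$q+1$ points do not suffice for $q\ge2$]\label{ex:2}
Let $x_1,x_2$ be independent and uniform on the vectors in $\{0,1\}^q$ with even sum. Let $\sigma_{bi}$ be independent uniform signs, independent of $x_1,x_2$. Put $\zeta_{bi}=\sigma_{bi}x_{bi}$ and $w_i^\pm=\zeta_{1i}\pm\zeta_{2i}$, and set
\[
X=a_0\sum_{i=1}^q\big(w_i^+\psi_i^++w_i^-\psi_i^-\big).
\]
Define $Y$ by the same formula with $w_1^-$ replaced by $-w_1^-$. This amounts to exchanging $\zeta_{11}$ and $\zeta_{21}$. Both processes have the two independent blocks $\xi_b=\sqrt2(\zeta_{b1},\dots,\zeta_{bq})^T$. The identity $\max\{|x+y|,|x-y|\}=|x|+|y|$ gives B.2 and C.2.

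We claim that the joint law of any $q+1$ of the variables $w_i^\pm$ is unchanged when $w_1^-$ is negated. This is clear if $w_1^-$ is not selected. If $w_1^+$ is not selected, negate $\sigma_{11}$ and $\sigma_{21}$. If both are selected, there are two cases.
\begin{itemize}
\item Some index $i_0\ge2$ is not represented. The $\zeta_{bi}$ with $i\ne i_0$ are i.i.d., so $\zeta_{11}$ and $\zeta_{21}$ may be exchanged.
\item Each index $i\ge2$ is represented exactly once. Exchange the two blocks, which negates every $w_i^-$ and fixes every $w_i^+$. Then negate $\sigma_{1i}$ and $\sigma_{2i}$ for each $i\ge2$ whose selected variable is $w_i^-$.
\end{itemize}
This proves the claim, so $X$ and $Y$ are $(q+1)$-point homogeneous.

Finally, $\sum_i(w_i^++w_i^-)^2/4=\sum_ix_{1i}$ is a function of the values of $X$ at the $2q$ peaks, and it is always even. The same function of $Y$ equals $x_{21}+\sum_{i\ge2}x_{1i}$, which is odd with probability $1/2$. So $X\ne^dY$.
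\end{example}

The last example is used for Theorem \ref{thm:lower}(ii).

\begin{example}[Equal moments and large energy distance]\label{ex:3}
For $K\ge2$ let $f_K(x)=\sum_{|l|<K}(1-|l|/K)e^{\mathrm ilx}\ge0$ be the Fej\'er kernel, and let $x_j=\pi j/(2K)$ for $0\le j<4K$. Then $\sum_jf_K(x_j)=4K$. If $p$ is a polynomial of degree at most $K$, then $f_K(x)p(\sin x)$ is a trigonometric polynomial of degree below $2K$. Therefore
\[
\sum_j(-1)^jf_K(x_j)\,p(\sin x_j)=0 .
\]
Let $\pi_0$ put mass $f_K(x_j)/(2K)$ at $\sin x_j$ for each even $j$, and let $\pi_1$ do so for each odd $j$. These are probability measures on $[-1,1]$ with the same first $K$ moments.

In $(-1/K,1/K)$ the only atom of either measure is an atom of $\pi_0$ at zero, of mass at least $1/2$. The difference $g$ of their distribution functions is thus constant on each half of this interval, with a jump of at least $1/2$ between them. Hence $\int g^2\ge1/(8K)$. On the line, the energy distance equals $2\int g^2$. The constant curves $X\equiv\zeta_0/2$ and $Y\equiv\zeta_1/2$, with $\zeta_l\sim\pi_l$, therefore satisfy $\ED(X,Y)\ge1/(8K)$. They also satisfy A.3 and Assumptions \ref{ass:2} and \ref{ass:3}.
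\end{example}

\section{Conclusion}\label{sec:con}

Individual curves cannot be recovered from a bounded number of noisy measurements, but their laws can often still be compared. For non-redundant expansions with independent blocks of size at most $q$, and under our moment and sampling conditions, exactly $\max\{4,q+2\}$ measurements per curve are needed. Unknown and unequal error distributions do not raise this number. On the bounded class of Assumption \ref{ass:3}, any fixed number of further measurements leaves the order of the minimax rate in energy distance unchanged.

The block structure is needed for both processes, but only for power: the type I error is controlled without it. We have not optimized the weights, the cube size or the exponent $\theta$, and we do not claim that the exponent of the $\MMD$ rate is sharp. The finite-sample performance of the test has not been studied. Examples \ref{ex:1} and \ref{ex:2} use compactly supported bumps, so the threshold may be smaller for restricted families of loadings, such as analytic ones.

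\section{Technical Details}\label{sec:tec}

Replacing $q$ by $\max\{q,2\}$ enlarges the model and leaves $N_q$ unchanged. In Sections \ref{sec:lem}--\ref{sec:stab} we therefore assume $q\ge2$, so that $N_q=q+2$.

For $r\ge3$ put $k=r-2$, and write a point of $[0,1]^r$ as $(s,z,t)$ with $t=(t_1,\dots,t_k)$. Let $\cD$ be the set of $t\in[0,1]^k$ with at most $q$ distinct coordinates. If $N\ge q+2$, then
\begin{equation}\label{eq:obs}
|\Delta_r(s,z,t)|\le\delta_{r,N}\qquad\text{for all }s,z\text{ and all }t\in\cD .
\end{equation}
A function \emph{lies in $V$} in a variable if it belongs to $V$ whenever the other variables are fixed. For a bounded operator $P$ on $C[0,1]$, we write $P^z$ for its action on the variable $z$ of a continuous function, and similarly for other variables. Its norm is at most $\|P\|$. Operators acting on different variables commute, since they do so on products of univariate functions.

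\subsection{Two Lemmas on Interpolation}\label{sec:lem}

In this subsection $C$ depends only on $q$. Let $V\subset C[0,1]$ have dimension $d$, with $1\le d\le q$. We call $\tau_1,\dots,\tau_d$ \emph{nodes for $V$ with constant $B$} if $V$ has a basis $\ell_1,\dots,\ell_d$ with $\ell_i(\tau_j)=\mathbf 1\{i=j\}$ and $\|\ell_i\|\le B$. The associated projection $g\mapsto\sum_ig(\tau_i)\ell_i$ has norm at most $qB$. The first lemma is standard.

\begin{lemma}\label{lem:int}
\begin{itemize}
\item[(a)] Nodes with constant $1$ exist.
\item[(b)] A function of $l$ variables that lies in $V$ in each of them has norm at most $(qB)^l$ times its largest absolute value at tuples of nodes.
\item[(c)] Let $0<\varepsilon\le1$. If $|\ell_i(z)|\ge\varepsilon$, replacing $\tau_i$ by $z$ gives nodes with constant $2B^2/\varepsilon$. If $u\in V$, $\|u\|\le1$ and $|u(z)|\ge\varepsilon$, then $z$ can replace some node at which $u\ne0$, giving nodes with constant $2qB^2/\varepsilon$.
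\end{itemize}
\end{lemma}

\begin{proof}
For (a), fix a basis $v_1,\dots,v_d$, maximize $|\det(v_i(\tau_j))|$ and use Cramer's rule. For (b), apply the projection in each variable. For (c), the new basis consists of $\ell_i/\ell_i(z)$ and the functions $\ell_j-\ell_j(z)\ell_i/\ell_i(z)$, $j\ne i$. Finally, $u(z)=\sum_iu(\tau_i)\ell_i(z)$ shows that $|\ell_i(z)|\ge\varepsilon/q$ for some $i$ with $u(\tau_i)\ne0$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $q\ge2$ and $k\ge1$, and let $V,U\subset C[0,1]$ have dimension at most $q$. Suppose that
\begin{itemize}
\item $F(s,z,t)$ lies in $U$ in $z$, lies in $V$ in every other variable, and is symmetric in $(s,t_1,\dots,t_k)$;
\item $G(s,z,t)$ lies in $V$ in $s$, lies in $U$ in every other variable, and is symmetric in $(z,t_1,\dots,t_k)$;
\item $|F(s,z,t)-G(s,z,t)|\le\delta$ for all $s,z$ and all $t\in\cD$.
\end{itemize}
Then the following hold.
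\begin{itemize}
\item[(a)] If each $F(s,\cdot,t)$ is within distance $\rho$ of $V$, then $\|F-G\|\le C^k(\delta+\rho)$.
\item[(b)] If $\Lambda\ge1$ and $\|u\|\le\Lambda\|u+v\|$ for all $u\in U$ and $v\in V$, then $\|F\|\le(C\Lambda)^{k+1}\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
If $V$ or $U$ is zero then $F=G=0$, so assume that neither is. Fix nodes $\tau_1,\dots,\tau_d$ for $V$ with constant $1$, with basis $\ell_i$ and projection $I$. Put
\[
\Theta_{s,z}(t)=F(s,z,t)-F(z,s,t).
\]
We first show that
\begin{equation}\label{eq:sym}
|\Theta_{s,z}(t)|\le2\delta\qquad\text{if }(s,z,t)\text{ has at most }q\text{ distinct coordinates.}
\end{equation}
Write $t=(t_1,t')$, and let $\approx$ denote equality up to $\delta$. Then
\[
F(s,z,t)=F(t_1,z,s,t')\approx G(t_1,z,s,t')=G(t_1,s,z,t')\approx F(t_1,s,z,t')=F(z,s,t).
\]

\medskip\noindent\emph{Proof of (a).}
We have $\|F-I^zF\|\le(1+q)\rho$. The function $I^zF$ lies in $V$ in all $k+2$ variables and equals $F$ at tuples of nodes. By \eqref{eq:sym} and Lemma \ref{lem:int}(b), exchanging $s$ and $z$ therefore changes $F$ by at most
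\[
\delta_1=2q^{k+2}\delta+2(1+q)\rho .
\]
Since $F$ is symmetric in $s$ and $t_j$, the same bound holds for exchanging $z$ and $t_j$. Thus $F$ is within $\delta_1$ of a function that lies in $U$ in $t_j$.

Let $J$ be the projection onto $U$ for nodes with constant $1$. Then $\|F-J^{t_j}F\|\le(1+q)\delta_1$ for each $j$, and telescoping gives
\[
\|F-J^{t_1}\cdots J^{t_k}F\|\le kq^{k-1}(1+q)\delta_1 .
\]
Also $\|J^{t_1}\cdots J^{t_k}F-G\|=\|J^{t_1}\cdots J^{t_k}(F-G)\|\le q^k\delta$, because tuples of nodes belong to $\cD$. This proves (a).

\medskip\noindent\emph{Proof of (b).}
We record three facts. First, interpolation in $t$ at nodes for $U$ gives
\begin{equation}\label{eq:GF}
\|G\|\le q^k(\|F\|+\delta).
\end{equation}
Second,
\begin{equation}\label{eq:van}
|F(s,z,t)|\le2\Lambda\delta\qquad\text{if }t\text{ has at most }q-1\text{ distinct coordinates.}
\end{equation}
Indeed, $t$ then stays in $\cD$ as $t_1$ varies freely. As functions of $t_1$, we have $F\in V$, $G\in U$ and $\|G-F\|\le\delta$. So $|G|\le\Lambda\delta$ and $|F|\le(\Lambda+1)\delta$.

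Third, if $s$ and $z$ both belong to one set of nodes with constant $B$, either for $V$ or for $U$, then
\begin{equation}\label{eq:good}
\|\Theta_{s,z}\|\le(CB)^k\delta .
\end{equation}
For $V$ this follows from \eqref{eq:sym} and Lemma \ref{lem:int}(b). For $U$, the function $t\mapsto G(s,z,t)-G(z,s,t)$ is bounded by $4\delta$ at tuples of those nodes, and hence by $4(qB)^k\delta$ everywhere. So $|\Theta_{s,z}|\le4(qB)^k\delta+2\delta$ on $\cD$, and interpolation at the $\tau_i$ gives \eqref{eq:good}.

For $z\in[0,1]$ let $z^*$ be the functional $u\mapsto u(z)$ on $U$. Its dual norm satisfies $|z^*|\le1$. By duality, its distance from the span of $\tau^*$ is
\[
\omega(z,\tau)=\max\{|u(z)|:\ u\in U,\ \|u\|\le1,\ u(\tau)=0\}.
\]
Label the nodes so that $|\tau_1^*|$ is the largest of the $|\tau_i^*|$. Put $\eta_0=1/(2q^2)$ and $\eta=1/(8q^5)$. There are three cases.

\medskip\noindent\emph{Case 1: $|\tau_1^*|\le\eta_0$.}
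If $t$ is a tuple of the nodes $\tau_i$, evaluating one variable at a time gives $|G(s,z,t)|\le\eta_0^k\|G\|$. By interpolation and \eqref{eq:GF},
\[
\|F\|\le q^k(\delta+\eta_0^k\|G\|)\le q^k\delta+\tfrac12(\|F\|+\delta).
\]
This gives the result.

\medskip\noindent\emph{Case 2: $|\tau_1^*|>\eta_0$, and $\omega(\tau_j,\tau_1)\le\eta$ for all $j$.}
By Lemma \ref{lem:int}(c), $U$ has nodes with constant $4q^3$ that include $\tau_1$. Let $J$ be their projection, so $\|J\|\le4q^4$, and put $W=IJ$. Then $(Wg)(\tau_1)=g(\tau_1)$ for every $g\in C[0,1]$. If $g(\tau_1)=0$, then $Jg\in U$ vanishes at $\tau_1$, and so
\[
\|Wg\|\le q\max_j|(Jg)(\tau_j)|\le q\eta\|Jg\|\le\tfrac12\|g\| .
\]
Apply this repeatedly to $Wg-g$, which vanishes at $\tau_1$ for every $g$. It follows that the powers $W^l$ converge to an operator $W_\infty$, with $\|W^l-W_\infty\|\le C2^{-l}$. The limit annihilates functions that vanish at $\tau_1$. Hence $W_\infty g=g(\tau_1)w$ for some $w$ with $\|w\|\le C$.

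Fix $s,z$, and let $f=F(s,z,\cdot)$ and $g=G(s,z,\cdot)$. Since $|f-g|\le\delta$ on $\cD$,
\[
\|J^{\otimes k}f-g\|\le C^k\delta,\qquad\|I^{\otimes k}g-f\|\le C^k\delta .
\]
So $f_0=f-W^{\otimes k}f$ has norm at most $C^k\delta$. It vanishes at $(\tau_1,\dots,\tau_1)$, so $W_\infty^{\otimes k}f_0=0$. Telescoping over the $k$ variables gives $\|(W^l)^{\otimes k}f_0\|\le kC^k2^{-l}\|f_0\|$. Summing over $l\ge0$, we obtain
\[
\|f-f(\tau_1,\dots,\tau_1)\,w^{\otimes k}\|\le C^k\delta .
\]
Since $q\ge2$, \eqref{eq:van} gives $|f(\tau_1,\dots,\tau_1)|\le2\Lambda\delta$. Hence $\|F\|\le C^k\Lambda\delta$.

\medskip\noindent\emph{Case 3: $|\tau_1^*|>\eta_0$, and $\omega(\tau_2,\tau_1)>\eta$ after relabelling the other nodes.}
Here $d\ge2$, and both $|\tau_1^*|$ and $|\tau_2^*|$ exceed $\eta$. Put $R=F-I^zF$ and $\varepsilon=1/\{2(q+1)\Lambda\}$. Fix $z$. If $|z^*|<\varepsilon$ and $|\ell_i(z)|<\varepsilon$ for all $i$, then
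\begin{equation}\label{eq:small}
|R(s,z,t)|\le(q+1)\varepsilon\|F\|=\|F\|/(2\Lambda)\qquad\text{for all }s,t.
\end{equation}

Otherwise, we claim that $z$ and some $\tau_j$ belong to one set of nodes, for $V$ or for $U$, with constant $C\Lambda$. If $|\ell_i(z)|\ge\varepsilon$, replace $\tau_i$ by $z$ and take any $j\ne i$. Suppose instead that $|z^*|\ge\varepsilon$. Let $\bar\omega=\max_{j=1,2}\omega(z,\tau_j)$, and choose $y_1,y_2$ with $|z^*-y_j\tau_j^*|\le\bar\omega$. Then
\[
|y_2|\eta\le|y_2\tau_2^*-y_1\tau_1^*|\le2\bar\omega,\qquad\text{so}\qquad\varepsilon\le|z^*|\le|y_2|+\bar\omega\le3\bar\omega/\eta .
\]
Thus $\omega(z,\tau_j)\ge\varepsilon\eta/3$ for some $j\in\{1,2\}$. Start from nodes for $U$ with constant $1$ and apply Lemma \ref{lem:int}(c) twice. First insert $\tau_j$. Then insert $z$ using a function that vanishes at $\tau_j$, so that $\tau_j$ is retained. This proves the claim.

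For this $j$, the identity $F(z,\tau_j,t)=\sum_i\ell_i(z)F(\tau_i,\tau_j,t)$ gives
\[
R(\tau_j,z,t)=\Theta_{\tau_j,z}(t)-\sum_i\ell_i(z)\,\Theta_{\tau_j,\tau_i}(t).
\]
By \eqref{eq:good}, this is bounded by $(C\Lambda)^k\delta$ for all $t$. The function $(s,t)\mapsto R(s,z,t)$ is symmetric, so the same bound holds at every tuple of the $\tau_i$ that contains $\tau_j$. A tuple that omits $\tau_j$ has at most $q-1$ distinct entries, and there \eqref{eq:van} gives $|R|\le2(q+1)\Lambda\delta$. Since the function lies in $V$ in each of its variables, Lemma \ref{lem:int}(b) yields $|R(s,z,t)|\le(C\Lambda)^k\delta$ for all $s,t$.

Combining this with \eqref{eq:small} gives $\|R\|\le\|F\|/(2\Lambda)+(C\Lambda)^k\delta$. In the variable $z$, the function $F$ lies in $U$ and $I^zF$ lies in $V$. So $\|F\|\le\Lambda\|R\|$, and (b) follows.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:id} and Proposition \ref{prop:levy}}

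\begin{proof}[Proof of Theorem \ref{thm:id}]
Part (ii) is given by Examples \ref{ex:1} and \ref{ex:2}. For (i), the two processes have the same mean and the same covariance function $\Gamma$. By A.3, it suffices to prove $\Delta_r=0$ for each $r\ge3$.

By B.2, the functions $\sum_bv_b^T\phi_b$ with $\sum_b|v_b|^2<\infty$ form a Hilbert space $\cH$ with norm $(\sum_b|v_b|^2)^{1/2}$. Its reproducing kernel is $\Gamma_s(z)=\sum_b\phi_b(s)^T\phi_b(z)=\Gamma(s,z)$. A kernel determines its reproducing kernel Hilbert space \citep{aronszajn}, so $Y$ gives the same space with the same norm. We thus have two orthogonal decompositions
\[
\cH=\bigoplus_bV_b=\bigoplus_cU_c .
\]
Denote their orthogonal projections by $P_b$ and $Q_c$. A bounded operator $H$ on $\cH$ is determined by its \emph{kernel} $(s,z)\mapsto\langle\Gamma_s,H\Gamma_z\rangle$. Multiplying $H$ on the left by an operator applies that operator to the variable $s$ of the kernel. Multiplying on the right applies its adjoint to $z$.

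The partial sums of $\sum_bX_b(t)$ are conditional expectations of $X(t)-\mu(t)$, so they converge in every $L^p$. By independence, $\kappa_r^X=\sum_b\kappa_b$, where $\kappa_b$ is the $r$th cumulant function of $X_b$. The function $\kappa_b$ is symmetric and lies in $V_b$ in each variable. Moreover,
\[
\kappa_b(s,z,t)=\phi_b(s)^TH_b(t)\phi_b(z),\qquad H_b(t)_{ij}=\cum\{\xi_{bi},\xi_{bj},X_b(t_1),\dots,X_b(t_k)\}.
\]
Expanding the cumulant in moments and using B.3 shows that the matrices $H_b(t)$ are bounded uniformly in $b$. Hence $\kappa_r^X(\cdot,\cdot,t)$ is the kernel of a bounded self-adjoint operator $H(t)$ that commutes with every $P_b$, and $P_bH(t)$ has kernel $\kappa_b(\cdot,\cdot,t)$. Likewise $Y$ gives an operator $H'(t)$ that commutes with every $Q_c$. By \eqref{eq:obs}, $H(t)=H'(t)$ for $t\in\cD$.

Fix $c$ and $b\ne b'$. Let $F$ and $G$ be the kernels of
\[
P_bH(t)Q_cP_{b'}\qquad\text{and}\qquad P_bQ_cH(t)P_{b'} .
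\]
The first is $\kappa_b$ with $P_{b'}Q_c$ applied in $z$. The second is $\kappa_{b'}$ with $P_bQ_c$ applied in $s$. They agree for $t\in\cD$, because there $H(t)=H'(t)$ commutes with $Q_c$. So Lemma \ref{lem:two} applies with $V=V_b$, $U=V_{b'}$ and $\delta=0$. These finite-dimensional spaces intersect only in zero, so the hypothesis of part (b) holds for some $\Lambda$. Thus $P_bH(t)Q_cP_{b'}=0$ for \emph{all} $t$. Summing over $b'\ne b$ gives
\begin{equation}\label{eq:inv}
P_bH(t)Q_c=P_bH(t)Q_cP_b\qquad\text{for all }t\in[0,1]^k .
\end{equation}

Now let $F$ and $G$ be the kernels of $P_bH(t)Q_c$ and $P_bH'(t)Q_c$. They satisfy the hypotheses of Lemma \ref{lem:two} with $V=V_b$, $U=U_c$ and $\delta=0$. By \eqref{eq:inv}, part (a) applies with $\rho=0$. Hence $P_b\{H(t)-H'(t)\}Q_c=0$ for all $b$, $c$ and $t$. So $H(t)=H'(t)$ for all $t$, that is, $\Delta_r=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:levy}]
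For $r\ge2$, the process \eqref{eq:levy} has $\kappa_r^X(t_1,\dots,t_r)=\int c_r\prod_ia(t_i,\cdot)\,d\varrho$. This holds for simple integrands by independence, and in general by approximation. The map $v\mapsto\int a(\cdot,x)v(x)\varrho(dx)$ is unitary from $L^2(\varrho)$ onto the reproducing kernel Hilbert space of the common covariance. Under this map, the operator $H(t)$ with kernel $\kappa^X_r(\cdot,\cdot,t)$ corresponds to multiplication by $c_r\prod_{i\le k}a(t_i,\cdot)$.

Let $r\ge5$ and put $H_1=H(t_1,\dots,t_1)$. Comparing multipliers shows that $H(t)$ vanishes on the null space of $H_1$, and that
\[
H(t)\,H_1^{k-1}=\prod_{i=1}^kH(t_i,t_1,\dots,t_1).
\]
The range of $H_1^{k-1}$ is dense in the orthogonal complement of that null space. So $H(t)$ is determined by the operators $H(t_i,t_1,\dots,t_1)$, whose kernels involve at most four distinct times. The same holds for $Y$. Hence all cumulants agree, and A.3 gives $X=^dY$.
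\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}\label{sec:stab}

The covariances may now differ, so we use projections on $C[0,1]$. If an expansion is finite, pad it with zero blocks. By C.2, the map $v+w\mapsto v$ is well defined on the span of all the block spaces, with norm at most $Mb^{\beta_2}$. Take nodes $\tau_i$ for $V_b$ with constant $1$, extend each functional $v+w\mapsto v(\tau_i)$ by the Hahn--Banach theorem, and recombine with the basis $\ell_i$. This gives an operator $P_b:C[0,1]\to V_b$ with $\|P_b\|\le qMb^{\beta_2}$. It is the identity on $V_b$ and zero on every other $V_{b'}$. Define $Q_c$ for $Y$ in the same way.

Fix $r\ge3$. Write $\delta=\delta_{r,N}$, $\Delta=\Delta_r$, $\kappa=\kappa_r^X=\sum_b\kappa_b$ and $\kappa'=\kappa_r^Y=\sum_c\kappa_c'$. We use the formula
\begin{equation}\label{eq:cum}
\cum(W_1,\dots,W_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}E\prod_{j\in B}W_j,\qquad\sum_\pi|\pi|!\le r^r,
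\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,r\}$. With C.1 it gives $\|\kappa_b\|\le(Mr)^rb^{-\beta_1r}$. For an integer $D\ge1$, the tails $\kappa_{>D}=\sum_{b>D}\kappa_b$ and $\kappa'_{>D}$ therefore have norm at most
\[
\lambda(D)=(Mr)^rD^{1-\beta_1r}.
\]
Note that $P_b^s\kappa=P_b^z\kappa=\kappa_b$ and $Q_c^s\kappa'=Q_c^z\kappa'=\kappa_c'$.

\medskip\noindent\emph{Step 1: one block of each process.}
Fix $b,c\le D$. By \eqref{eq:obs}, the function
\[
\Psi=(Q_c^z-Q_c^s)\kappa=(Q_c^z-Q_c^s)\Delta
\]
is bounded by $CD^{\beta_2}\delta$ for $t\in\cD$. For $b'\le D^2$ with $b'\ne b$,
\[
P_b^sP_{b'}^z\Psi=(P_{b'}Q_c)^z\kappa_b-(P_bQ_c)^s\kappa_{b'} .
\]
Apply Lemma \ref{lem:two}(b) to the two terms on the right, with $V=V_b$, $U=V_{b'}$ and $\Lambda=MD^{2\beta_2}$. It gives
\[
\|(P_{b'}Q_c)^z\kappa_b\|\le(2D)^{Cr}\delta .
\]
For the remainder $P_0=1-\sum_{b'=1}^{D^2}P_{b'}$ we have
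\[
P_b^sP_0^z\Psi=(P_0Q_c)^z\kappa_b-(P_bQ_c)^s\kappa_{>D^2}.
\]
The last term has norm at most $CD^{2\beta_2}\lambda(D^2)$. This bounds $(P_0Q_c)^z\kappa_b$ for $t\in\cD$. That function lies in $V_b$ in each $t_j$, so by Lemma \ref{lem:int}(b) the bound extends to all $t$ at the cost of a factor $q^k$. Adding the terms, we get
\[
\|\{(1-P_b)Q_c\}^z\kappa_b\|\le(2D)^{Cr}\delta+C^rD^{2\beta_2}\lambda(D^2).
\]
Now apply Lemma \ref{lem:two}(a) with $V=V_b$, $U=U_c$, $F=Q_c^z\kappa_b$ and $G=P_b^s\kappa_c'$, taking for $\rho$ the right side of the last display. Since $F-G=P_b^sQ_c^z\Delta$ is bounded by $CD^{2\beta_2}\delta$ for $t\in\cD$, we obtain
\begin{equation}\label{eq:pair}
\|P_b^sQ_c^z\Delta\|\le(2D)^{Cr}\delta+C^rD^{2\beta_2}\lambda(D^2).
\end{equation}

\medskip\noindent\emph{Step 2: summing the blocks.}
Let $P=\sum_{b=1}^DP_b$ and $Q=\sum_{c=1}^DQ_c$. For $1\le b\le D$,
\[
P_b^s(1-Q)^z\Delta=(1-Q)^z\kappa_b-P_b^s\kappa'_{>D}.
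\]
The left side is bounded by $CD^{2\beta_2+1}\delta$ for $t\in\cD$. The last term has norm at most $CD^{\beta_2}\lambda(D)$. The remaining term lies in $V_b$ in each $t_j$. Interpolating as before,
\[
\|P_b^s(1-Q)^z\Delta\|\le(2D)^{Cr}\delta+C^rD^{\beta_2}\lambda(D).
\]
By symmetry the same bound holds for $(1-P)^sQ_c^z\Delta$ with $c\le D$. Finally,
\[
\|(1-P)^s(1-Q)^z\Delta\|=\|(1-Q)^z\kappa_{>D}-(1-P)^s\kappa'_{>D}\|\le CD^{\beta_2+1}\lambda(D).
\]
Add these $2D+1$ bounds and the $D^2$ bounds \eqref{eq:pair}. This gives
\[
\|\Delta\|\le(2D)^{C_1r}\delta+(Cr)^r\big\{D^{2(\beta_2+2-\beta_1r)}+D^{\beta_2+2-\beta_1r}\big\}\le(2D)^{C_1r}\delta+(Cr)^rD^{-c_0r}.
\]
Here $c_0=\beta_1-(\beta_2+2)/3>0$, the constant $C_1$ does not depend on $r$ or $D$, and we used $r\ge3$.

If $0<\delta\le1$, take $D=\lceil\delta^{-1/\{(C_1+c_0)r\}}\rceil$ to obtain \eqref{eq:stab} with $\theta=c_0/(C_1+c_0)$. If $\delta=0$, let $D\to\infty$. If $\delta>1$, use $\|\Delta\|\le(Cr)^r$. For $r\le2$, \eqref{eq:stab} holds because $\|\Delta_r\|=\delta_{r,N}\le C$.

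\medskip\noindent\emph{Step 3: the two distances.}
Suppose $\CD_N\le\epsilon$. Then \eqref{eq:stab} gives $\|\Delta_r\|\le(Cr)^{4r}\epsilon^\theta$. A moment of order $r$ is a sum of at most $r^r$ products of cumulants, and the cumulants of order $l$ are bounded by $(Cl)^l$. So the $r$th moment functions of $X$ and $Y$ differ by at most $(Cr)^{5r}\epsilon^\theta$. Expand
\[
E\|X-Y\|_{L^2}^{2j}=\int_{[0,1]^j}E\prod_{i=1}^j\{X(t_i)-Y(t_i)\}^2\,dt
\]
into $4^j$ products of a moment of $X$ and a moment of $Y$, and recall that both processes are bounded by $C$. For any polynomial $p(x)=\sum_{j=0}^Kp_jx^{2j}$ with $K\ge1$, it follows that
\[
\big|2Ep(\|X-Y\|_{L^2})-Ep(\|X-X'\|_{L^2})-Ep(\|Y-Y'\|_{L^2})\big|\le(CK)^{10K}\epsilon^\theta\sum_j|p_j| .
\]
In the Chebyshev series of $|x|$ on $[-1,1]$, the polynomial of degree $2j\ge2$ has a coefficient of modulus $4/\{\pi(4j^2-1)\}$. A rescaled partial sum therefore approximates $|x|$ within $C/K$ on the range of these norms, with $\sum_j|p_j|\le C^K$. The Taylor polynomial approximates $e^{-x^2}$ there within $C^K/K!$. Hence
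\[
\ED\le C/K+(CK)^{10K}\epsilon^\theta,\qquad\MMD^2\le C^K/K!+(CK)^{10K}\epsilon^\theta .
\]
Take $K=\lfloor\theta\log(1/\epsilon)/\{11\log\log(1/\epsilon)\}\rfloor$. As $\epsilon\to0$, both $C^K/K!$ and $(CK)^{10K}\epsilon^\theta$ equal $\epsilon^{\theta/11+o(1)}$. This proves \eqref{eq:mod} for small $\epsilon$. For the other values it holds because both distances are bounded. \qed

\subsection{Proof of Theorem \ref{thm:conv}}

We use the following consequence of \eqref{eq:cum}. Suppose that, for every $l\ge1$, the mixed moments of order $l$ of two random vectors are bounded by $(Cl)^l$ and differ by at most $\epsilon(Cl)^l$. Then their cumulants of order $r$ are bounded by $(Cr)^{2r}$ and differ by at most $\epsilon(Cr)^{2r}$.

Consider the first sample, and write $T=(T_1,\dots,T_N)$ and $Z=(Z_1,\dots,Z_N)$ for a generic subject. There are at most $C\nu^{1/8}$ cubes, and $P(T\in A)\ge\nu^{-1/8}/C$ for each of them. For a multi-index $a$ of degree $l\ge0$, H\"older's inequality gives $E(Z^{2a}\mid T)\le(4Ml)^{2l}$, with $0^0=1$. By Chebyshev's inequality, the sample average of $\mathbf 1\{T\in A\}Z^a$ is within $\nu^{-1/4}(8Ml)^l$ of its mean, except with probability $\nu^{-1/2}4^{-l}$.

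There are at most $(l+1)^N$ multi-indices of degree $l$. So these bounds hold for all $A$ and $a$ outside an event of probability $C\nu^{-3/8}$. We may assume that $\nu$ is large, since otherwise the theorem holds by enlarging $C$. The bound for $l=0$ then shows that the empirical frequency of each cube is at least half its probability. Taking ratios, the empirical moments of order $l$ in each cube are within $\nu^{-1/8}(Cl)^l$ of the moments of $Z$ given $T\in A$.

Fix any $t$ in the closure of $A$, and put $Z_j^\circ=X(t_j)+e_j$. By A.1 and A.3,
\[
E\{(Z_j-Z_j^\circ)^2\mid T\in A\}\le M^2h^{2\gamma}.
\]
By telescoping and H\"older's inequality, the conditional moments of order $l$ of $Z$ and $Z^\circ$ differ by at most $h^\gamma(Cl)^l$.

The set $A$ is a product of intervals. So, given $T\in A$, the errors $e_1,\dots,e_N$ are still centred, mutually independent and independent of $X$. Consequently $\cum(e_{j_1},\dots,e_{j_r})=0$ under this conditional law for every $\mathbf j\in\mathcal J_r$. The corresponding cumulant of $Z^\circ$ is therefore exactly $\kappa_r^X(t_{j_1},\dots,t_{j_r})$. Outside the exceptional event we obtain
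\[
\big|\widehat\kappa^X_{A,\mathbf j}-\kappa_r^X(t_{j_1},\dots,t_{j_r})\big|\le(Cr)^{2r}\nu^{-\gamma/(8N)}
\]
simultaneously for all $r$, $A$, $\mathbf j\in\mathcal J_r$ and $t$ in the closure of $A$. The same holds for $Y$.

As $t\in[0,1]^N$ and $\mathbf j\in\mathcal J_r$ vary, $(t_{j_1},\dots,t_{j_r})$ runs over exactly the points with at most $N$ distinct coordinates. Points with all coordinates equal are obtained by taking $t_1=t_2$. Finally, $\sup_rr^{-3r}(Cr)^{2r}<\infty$, and for $r>1+\log\nu$ we have $r^{-3r}\delta_{r,N}\le(C/r)^r\le C/\nu$. The theorem follows. \qed

\subsection{Proofs of Theorems \ref{thm:power} and \ref{thm:lower} and Corollary \ref{cor:perm}}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Put $u_\nu=\nu^{-\gamma/(9N)}$. We may again assume that $\nu$ is large. Theorem \ref{thm:conv} then gives $|\widehat\CD_N-\CD_N|\le u_\nu$ with probability at least $1-C\nu^{-3/8}$.

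Under $H_0$ we have $\CD_N=0$, which proves (i). In the settings of (ii), $\CD_N>0$ by Theorem \ref{thm:id}(i) or Proposition \ref{prop:levy}, so $\CD_N>2u_\nu$ eventually. For (iii), apply \eqref{eq:mod} with $\epsilon=2u_\nu$. It shows that either separation condition, with $C$ large enough, forces $\CD_N>2u_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (i), take $X$ and $Y$ from Theorem \ref{thm:id}(ii), with uniform times and no errors. They are distinct laws on a finite-dimensional Euclidean subspace of $L^2$, so $\rho=\ED(X,Y)>0$ \citep{lyons}. The data have the same distribution under $(X,Y)$ as under $(X,X)$. Hence the two error probabilities of any test sum to one.

For (ii), suppose without loss of generality that $m=\nu$. Take $X$ and $Y$ from Example \ref{ex:3} with $K=\lceil3/\rho_\nu\rceil$, uniform times and standard normal errors. Then $\ED(X,Y)\ge1/(8K)\ge\rho_\nu/25$ for large $\nu$.

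Let $L_x$ be the density of $\mathcal N((x,\dots,x)^T,I_N)$ with respect to $\mathcal N(0,I_N)$. Under the latter law, $E(L_xL_y)=e^{Nxy}$. Let $\bar L_0$ and $\bar L_1$ be the mixtures of $L_x$ over $x=\zeta_0/2$ and $x=\zeta_1/2$. Expanding the exponential,
\[
E(\bar L_0-\bar L_1)^2=\sum_{l>K}\frac{N^l}{l!}\big\{E(\zeta_0/2)^l-E(\zeta_1/2)^l\big\}^2\le\frac{e^NN^K}{K!}=\nu^{-3+o(1)}.
\]
The total variation distance for one subject is thus at most $\nu^{-3/2+o(1)}$. The first sample has the same law under $(X,X)$ and $(X,Y)$. So the total variation distance between the full data sets is at most $\nu^{-1/2+o(1)}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:perm}]
Under $H_0$ the subjects are i.i.d. The observed statistic and its $S-1$ permuted values are then exchangeable, which gives $P(\widehat p\le\alpha)\le\alpha$.

For the power, let $f=\mathbf 1\{T\in A\}Z^a$, and consider the average of $f$ over one group of a randomly permuted sample. Its mean is the expectation of $f$ under the mixture of the two subject laws with weights $n/(n+m)$ and $m/(n+m)$. Given the permutation, the summands are independent. The proportion of $X$-subjects in the group is hypergeometric, with variance at most $1/(4\nu)$. So the average has variance at most $2\max\{E_Xf^2,E_Yf^2\}/\nu$.

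The concentration argument in the proof of Theorem \ref{thm:conv} therefore applies to both permuted groups, with this mixture as their common population. Each permuted statistic is at most $C\nu^{-1/8}$, except with probability $C\nu^{-3/8}$. For large $\nu$ this bound is below $u_\nu$. Hence, outside an event of probability $CS\nu^{-3/8}$, rejection by \eqref{eq:test} implies $\widehat p=1/S\le\alpha$.
\end{proof}

\end{document}
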